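\documentclass[a4paper,onecolumn,10pt]{IEEEtran}
\usepackage{amsthm,amsmath,amssymb,booktabs}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newcommand{\E}{\mathbb{E}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\SNR}{\mathsf{SNR}}
\newcommand{\INR}{\mathsf{INR}}
\newcommand{\KL}{D_{\mathrm{KL}}}
\newcommand{\Popt}{P_{\mathrm{opt}}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\re}{Re}
\allowdisplaybreaks

\begin{document}

\title{The High-SNR Capacity Region of the Two-User Perturbative Nonlinear Fiber Channel with Long Random Memory}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We consider the two-user perturbative model of cross-phase modulation with all of its memory terms, for coefficients drawn once from an i.i.d.\ Gaussian ensemble and known to every terminal. We find its capacity region in closed form, with high probability and up to an arbitrarily small gap. This requires a high signal-to-noise ratio, a bounded interference-to-noise ratio, a long memory in the interfering signal, and a memory in the desired signal that is longer by a large fixed factor. Up to an interference-to-noise ratio of $0$ dB, the region is the one predicted by the Gaussian noise model. Above this level a different formula holds. The converse rests on a sharp entropy power inequality for the cubic interference term.
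\end{abstract}

\section{Introduction}
The users of a wavelength division multiplexing (WDM) system occupy disjoint frequency bands, but the Kerr effect couples them. Cross-phase modulation (XPM) adds to each signal a term that is linear in that signal and quadratic in its neighbor, and chromatic dispersion spreads this term over many symbols. Since the users encode and decode separately, the limit of such a system is a \emph{capacity region}.

In practice, rates are estimated with the Gaussian noise (GN) model of Splett \emph{et al.}~\cite{splett} and Poggiolini~\cite{poggiolini}, which replaces the nonlinear interference by Gaussian noise of equal power. The resulting rate peaks at a finite launch power, and the peak is known as the \emph{nonlinear Shannon limit}~\cite{mitra,essiambre}. It is a lower bound on capacity. Dar \emph{et al.}~\cite{darbounds} improved on it by exploiting correlations in the interference, and Agrell and Karlsson~\cite{agrell} showed that the capacity of one user depends strongly on what the others are assumed to do. Secondini and Forestieri~\cite{secondini} stressed that no such limit had been proved to hold for all coding schemes. The upper bound $\log(1+\SNR)$ of Kramer \emph{et al.}~\cite{kramer} does not involve the nonlinearity.

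A converse has to cover all codes of all users, and so has to treat the link as an \emph{interference channel}~\cite[Chapter 6]{elgamal}. Taghavi \emph{et al.}~\cite{taghavi} allowed the receivers to cooperate. Ghozlan and Kramer~\cite{ghozlan} found the optimal pre-logs when dispersion within each band is neglected. Our starting point is the work of Ramachandran \emph{et al.}~\cite{source}, who posed the capacity region problem for the two-user perturbative model with memory and gave an outer bound for its memoryless approximation. Later bounds, under peak~\cite{peak} and average~\cite{average} power constraints, retain the memory terms that describe two-pulse collisions.

The outer bounds in~\cite{source,peak,average} constrain each rate separately. (The sum rate bound in~\cite{source} follows from the two individual bounds by the inequality of arithmetic and geometric means.) They leave open how much rate one user must give up for the other, and whether constellation shaping, superposition coding or interference decoding can beat the GN prediction. To our knowledge, no matching bounds are available for the model with all of its memory terms. Even for the linear Gaussian interference channel, the general answer is known only to within one bit~\cite{etkin}, although treating interference as noise achieves the sum capacity when interference is weak enough~\cite{shang,motahari,annapureddy}.

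In this paper, we determine the whole capacity region of the model with memory, up to an arbitrarily small gap, for most coefficient arrays of a Gaussian ensemble with long memory (Theorem~\ref{thm:region}). We assume a high signal-to-noise ratio (SNR), a bounded interference-to-noise ratio (INR), and a memory in the desired signal that is a large multiple of the memory in the interferer. The codes may depend on the coefficients in any way. We find that Gaussian codebooks with power control and single-user decoding are optimal. The GN formula is exact up to an INR of $0$ dB and is exceeded above it. In this setting the nonlinear Shannon limit is therefore the sum capacity, including its constant term.

The main tool is an entropy power inequality for the XPM term (Theorem~\ref{thm:epi}). Its extremal function has the replica-symmetric form that arises for random quadratic encoders. Fyodorov~\cite{fyodorov} and Bereyhi \emph{et al.}~\cite{bereyhi} studied such encoders by the replica method, for a fixed input law that is independent of the encoder. Our proof borrows interpolation arguments~\cite{barbier2016,barbier,mourrat} and the use of a conditional central limit theorem~\cite{reeves} from statistical inference. The difference is that a converse must hold for every pair of input laws, chosen after the coefficients are known.

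\section{Channel Model}
We use the first-order regular perturbative model~\cite{mecozzi,dar} in the form given in~\cite[eqs.~(1)--(2)]{source}. For $k\in[1:n]$, the outputs are
\begin{align}
Y_k&=X_k+\sum_{l=0}^{M-1}\sum_{m,p=0}^{L-1}c^{(x)}_{l,m,p}W_{k-m}W^*_{k-p}X_{k-l}+N^{(x)}_k,\label{eq:model1}\\
Z_k&=W_k+\sum_{l=0}^{M-1}\sum_{m,p=0}^{L-1}c^{(w)}_{l,m,p}X_{k-m}X^*_{k-p}W_{k-l}+N^{(w)}_k.\label{eq:model2}
\end{align}
Here $X,W\in\C^n$ are the inputs of users $1$ and $2$, with symbols outside $[1:n]$ set to zero, and each noise sequence is i.i.d.\ $\mathcal{CN}(0,N_0)$. The inputs satisfy $\E\|X\|^2\le nP_1$ and $\E\|W\|^2\le nP_2$.

A vector, matrix or array is called \emph{standard} if its entries are i.i.d.\ $\mathcal{CN}(0,1)$. We take
\begin{align}
c^{(x)}=\sqrt{\frac{\eta_1}{ML^2}}\;g^{(x)},\qquad c^{(w)}=\sqrt{\frac{\eta_2}{ML^2}}\;g^{(w)},\qquad M=AL,\label{eq:ensemble}
\end{align}
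where $g^{(x)},g^{(w)}$ are standard arrays, not necessarily independent of each other, and $A$ is a positive integer. The arrays are drawn once and revealed to all terminals, so the channel is fixed and time invariant. The energies of $c^{(x)}$ and $c^{(w)}$ concentrate at $\eta_1$ and $\eta_2$, which play the role of the nonlinear interference coefficients of the GN model. We write
\begin{align}
\SNR_i=\frac{P_i}{N_0},\qquad \INR_1=\frac{\eta_1P_1P_2^2}{N_0},\qquad \INR_2=\frac{\eta_2P_2P_1^2}{N_0}.
\end{align}
The ensemble \eqref{eq:ensemble} idealizes interference made of many comparable terms with unrelated phases. The coefficients of a particular fiber have further structure, such as dominant two-pulse collisions and a symmetry due to energy conservation. Our theorems make no claim about them.

Let $x_{[k]}=(x_k,\dots,x_{k-M+1})$ and $w_{[k]}=(w_k,\dots,w_{k-L+1})$, viewed as columns. For an array $g$ and $z\in\C^M$, let $g(z)$ be the $L\times L$ matrix with $(p,m)$ entry $\sum_l g_{l,m,p}z_l$. The normalized XPM term is
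\begin{align}
S_k(x,w)\triangleq\frac{w_{[k]}^\dagger\, g(x_{[k]})\,w_{[k]}}{L\sqrt M}.
\end{align}
Logarithms are natural. The entropy power of $X\in\C^n$ is $\cN(X)=e^{h(X)/n}/(\pi e)$, and is zero if $X$ has no density.

\section{Capacity Region}
A code of length $n$ and rates $(R_1,R_2)$ has two encoders and two decoders. The encoders map independent uniform messages, taking $\lceil e^{nR_1}\rceil$ and $\lceil e^{nR_2}\rceil$ values, to inputs that meet the power constraints. Decoder $1$ sees only $Y$ and decoder $2$ sees only $Z$. The capacity region $\mathcal C$ is the closure of the set of rate pairs for which both error probabilities can be made to vanish as $n\to\infty$.

The cost of the interference is described by the function
\begin{align}
\psi(u)\triangleq\begin{cases}\log(1+u),&0\le u\le1,\\ \log(2u)-1+u^{-1/2},&u\ge1.\end{cases}
\end{align}
The slope $u\psi'(u)$ increases from $0$ to $1$ and equals $1/2$ at $u=1$. Thus $\psi$ is convex in $\log u$. Moreover,
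\begin{align}
\psi(u)=\min_{0\le m<1}\left\{\log\big(1+u(1-m^2)\big)-\log(1-m)-m\right\},\label{eq:var}
\end{align}
because the derivative in $m$ has the sign of $m(1-u(1-m)^2)$.

Let $\mathcal R$ be the set of nonnegative pairs $(R_1,R_2)$ such that, for some $p_1\in[0,P_1]$ and $p_2\in[0,P_2]$,
\begin{align}
R_i\le\log\Big(1+\frac{p_i}{N_0}+u_i\Big)-\psi(u_i),\quad i=1,2,\qquad
u_1\triangleq\frac{\eta_1p_1p_2^2}{N_0},\quad u_2\triangleq\frac{\eta_2p_2p_1^2}{N_0}.\label{eq:region}
\end{align}

\begin{theorem}\label{thm:region}
Let $\epsilon\in(0,1)$ and $U\ge1$. There is an $A_0$ such that for every $A\ge A_0$ there is a $\Lambda$ with the following property. If $L\ge\Lambda$, then with probability at least $1-\epsilon$ over the arrays in \eqref{eq:ensemble}, the capacity region $\mathcal C$ of \eqref{eq:model1}--\eqref{eq:model2} is within Hausdorff distance $\epsilon$ of $\mathcal R$ in the maximum norm. This holds simultaneously for all $\eta_1,\eta_2,P_1,P_2,N_0$ with $\SNR_i\ge\Lambda$ and $\INR_i\le U$, $i=1,2$.
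\end{theorem}
\begin{proof}
See Appendix~\ref{app:region}.
\end{proof}

For $u_1\le1$, the first bound in \eqref{eq:region} is exactly the GN rate $\log(1+p_1/(N_0+\eta_1p_1p_2^2))$. For $u_1>1$ it exceeds that rate by $\log(1+u_1)-\psi(u_1)$, which increases to $\log(e/2)$, or $0.44$ bit.

\begin{corollary}\label{cor:sum}
In Theorem~\ref{thm:region}, let $\eta_1=\eta_2=\eta$ and $P_1=P_2\ge\Popt\triangleq(N_0/2\eta)^{1/3}$. If $\Lambda$ is large enough, the sum capacity is within $3\epsilon$ of the nonlinear Shannon limit $2\log(1+2\Popt/(3N_0))$.
\end{corollary}
\begin{proof}
See Appendix~\ref{app:region}.
\end{proof}

Theorem~\ref{thm:region} is derived from the following inequality. It says that, for given input entropies, i.i.d.\ Gaussian inputs asymptotically minimize the entropy of interference plus noise.

\begin{theorem}\label{thm:epi}
Let $\epsilon\in(0,1)$ and $U\ge1$. There is an $A_0$ such that, for every $A\ge A_0$ and all sufficiently large $L$, a standard array $g$ has the following properties with probability at least $1-\epsilon$. Here $N\in\C^n$ is standard and independent of the inputs.
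\begin{enumerate}
\item[(i)] For all sufficiently large $n$, all independent $X,W\in\C^n$ with $\E\|X\|^2,\E\|W\|^2\le nU$ satisfy
\begin{align}
\frac1nI\big(W;S(X,W)+N\,\big|\,X\big)\ge\psi\big(\cN(X)\,\cN(W)^2\big)-\epsilon.\label{eq:epi}
\end{align}
\item[(ii)] For every $u\le U$, if $X$ is i.i.d.\ $\mathcal{CN}(0,u)$ and $W$ is standard and independent of $X$, then the upper limit as $n\to\infty$ of the left side of \eqref{eq:epi} is at most $\psi(u)+\epsilon$.
\end{enumerate}
\end{theorem}
\begin{proof}
See Appendices~\ref{app:epi}--\ref{app:core}.
\end{proof}

At high SNR, the output entropy at each receiver is governed by the entropy of its own input. By \eqref{eq:epi}, a pair of codes then does no better than Gaussian codebooks whose powers equal the entropy powers of the slightly smoothed codewords. This is why \eqref{eq:region} needs neither time sharing nor auxiliary random variables.

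\section{Numerical Results}
Table~\ref{tab:boundary} evaluates the boundary of $\mathcal R$ for $\eta_1=\eta_2$ in the high-SNR limit, with inactive power constraints. We list the offsets $\Delta R_i=R_i-\log(\Popt/N_0)$, which do not depend on $\eta_i$ or $N_0$. The weighted sum $\mu R_1+R_2$ is concave in $(\log u_1,\log u_2)$ in this limit. For $1/2<\mu<2$ it is maximized at
\begin{align}
u_1\psi'(u_1)=\frac{2-\mu}{3\mu},\qquad u_2\psi'(u_2)=\frac{2\mu-1}{3}.
\end{align}
The GN formula thus describes the boundary for $4/5\le\mu\le5/4$. For example, user $1$ can gain $1.26$ bits over the symmetric point only if user $2$ gives up $1.42$ bits. For larger $\mu$, the weaker user operates above $0$ dB INR and does better than the GN rate at the same powers. The entries are values of the limiting formula, and we do not estimate the SNR or memory needed to approach them.

\begin{table}[h]
\caption{Boundary Points of $\mathcal R$ at High SNR (Rates in Bits per Symbol)}
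\label{tab:boundary}
\centering
\begin{tabular}{cccccccc}
\toprule
$\mu$&$u_1$&$u_2$&$p_1/\Popt$ (dB)&$p_2/\Popt$ (dB)&$\Delta R_1$&$\Delta R_2$&$\Delta R_2$ (GN)\\
\midrule
$1$&$1/2$&$1/2$&$0$&$0$&$-0.585$&$-0.585$&$-0.585$\\
$5/4$&$1/4$&$1$&$3.0$&$-3.0$&$0.678$&$-2.000$&$-2.000$\\
$3/2$&$1/8$&$9/4$&$6.4$&$-6.2$&$1.943$&$-3.746$&$-3.757$\\
$7/4$&$1/20$&$9$&$11.7$&$-10.9$&$3.817$&$-6.813$&$-6.927$\\
\bottomrule
\end{tabular}
\end{table}

\section{Conclusions}
We found the capacity region of the two-user perturbative XPM channel at high SNR and bounded INR, for typical Gaussian coefficient arrays with $M=AL$ and large $A$ and $L$. In this setting no coding scheme improves on the nonlinear Shannon limit, and the GN formula stops being exact at an INR of $0$ dB. It remains open to treat $M=L$, to obtain explicit convergence rates, and to find the analogue of \eqref{eq:epi} for the coefficients of a given fiber.

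\appendices

\section{Proof of Theorem~\ref{thm:region}}\label{app:region}
We begin with two continuity estimates. The first is a variant of the Wasserstein continuity of entropy due to Polyanskiy and Wu~\cite{polyanskiy}. It uses the moment of order $2/3$, which is the moment of a cubic term that the power constraints control.

\begin{lemma}\label{lem:cont}
There is a function $\varpi$, with $\varpi(\delta)\to0$ as $\delta\to0$, such that the following holds. If $N\in\C^n$ is standard and independent of $(\xi,\xi',F)$, and $\sum_k\E|\xi_k'-\xi_k|^{2/3}\le n\delta$, then $h(\xi'+N|F)\le h(\xi+N|F)+n\varpi(\delta)$.
\end{lemma}
\begin{proof}
Write $\xi'-\xi=D_1+D_2$, where $D_1$ is obtained by rounding each entry to the nearest Gaussian integer. Then $\E\|D_2\|^2\le n\delta$ and $\sum_k\E|D_{1,k}|^{2/3}\le2n\delta$. Hence
\begin{align*}
\frac1nH(D_1)\le\inf_{s>0}\Big\{2s\delta+\log\sum_{z\in\mathbb Z+j\mathbb Z}e^{-s|z|^{2/3}}\Big\},
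\end{align*}
which tends to zero with $\delta$. With $V=\xi+N$, we have $h(\xi'+N|F)\le h(V+D_2|F)+H(D_1)$.

Draw $(\hat\xi,\hat D_2)$ afresh from the conditional law of $(\xi,D_2)$ given $(V,F)$. Then $\hat N=V-\hat\xi$ is standard. Let $p$ and $p'$ be the densities of $V$ and $V+D_2$ given $F$. By Bayes' rule, $p'(V+D_2)/p(V)$ is the average over this draw of $\exp(\|\hat N\|^2-\|\hat N+D_2-\hat D_2\|^2)$. Jensen's inequality gives
\begin{align*}
h(V+D_2|F)-h(V|F)\le\E\|\hat N+D_2-\hat D_2\|^2-n\le4n(\sqrt\delta+\delta).
\end{align*}
\end{proof}

\begin{lemma}\label{lem:pert}
For each $A$ there is a $\kappa$ such that the following holds with probability tending to one as $L\to\infty$. For all $n$, all $\alpha>0$, all $X,W$ with $\E\|X\|^2,\E\|W\|^2\le n$, and independent standard $N_1,N_2$,
\begin{align}
\frac1n\sum_k\E\big|S_k(X+\sqrt\alpha N_1,W+\sqrt\alpha N_2)-S_k(X,W)\big|^{2/3}\le\kappa(\alpha+\alpha^3)^{1/3},\qquad \E|S_k(N_1,N_2)|^2\le\kappa.
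\end{align}
\end{lemma}
\begin{proof}
A union bound over nets of the three unit spheres shows that $\|g(z)\|_{\rm op}\le C\sqrt M\|z\|$ for all $z$, with an absolute constant $C$ and probability tending to one. By a chi-square tail bound, we may also assume $\sum_l|\sum_{m<i}g_{l,m,m}|^2\le2ML$ for all $i\le L$.

Put $W'=W+\sqrt\alpha N_2$, $a_k=\|X_{[k]}\|^2/M$, $b_k=\|W_{[k]}\|^2/L$ and $b_k'=\|W'_{[k]}\|^2/L$. The difference in the lemma is the sum of $\sqrt\alpha S_k(N_1,W')$ and $S_k(X,W')-S_k(X,W)$. Given $W'$, the first has second moment at most $\alpha C^2b_k'^2$. Given $(X,W)$, the second has second moment at most
\begin{align}
2\alpha C^2Aa_kb_k+\alpha^2(2+C^2)Aa_k.\label{eq:second}
\end{align}
Here we used $\E|N^\dagger GN|^2=|\tr G|^2+\|G\|_F^2$ for standard $N$. The averages over $k$ of $\E a_k$, $\E b_k$ and $\E b_k'$ are at most $1$, $1$ and $1+\alpha$. The first claim now follows from the inequalities of Jensen and H\"older. The second follows from \eqref{eq:second} with $X=N_1$, $W=0$ and $\alpha=1$.
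\end{proof}

Let $\epsilon'=\epsilon/10$. Choose $A_0$ and $\Lambda$ so that, with probability at least $1-\epsilon$, both arrays satisfy Lemma~\ref{lem:pert} and Theorem~\ref{thm:epi} with parameters $(\epsilon',2U)$. Fix such arrays.

\subsection{Converse}
Take a sequence of codes with vanishing error probability, and rescale $X$ and $W$ so that both power constraints equal one. With $\rho=\SNR_1$ and $\bar u=\INR_1$, the rescaled first output is $Y=\sqrt\rho X+\sqrt{\bar u}\,S(X,W)+N$, where $N$ is standard. Fano's inequality gives $n(R_1-\epsilon_n)\le h(Y)-h(Y|X)$ with $\epsilon_n\to0$. For independent standard $N_1,\dots,N_4$, put
\begin{align*}
X'=X+\sqrt\alpha N_1,\quad W'=W+\sqrt\alpha N_2,\quad X''=X+N_3/\sqrt\alpha,\quad W''=W+N_4/\sqrt\alpha,
\end{align*}
and let $\nu_1=\cN(X')$ and $\nu_2=\cN(W')$. Both are at most $1+\alpha$. For large $n$,
\begin{align}
h(Y|X)&=h\big(\sqrt{\bar u}\,S(X,W)+N\,\big|\,X,X'\big)
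\stackrel{(a)}\ge h\big(S(\sqrt{\bar u}X',W')+N\,\big|\,X'\big)-n\epsilon'\notag\\
&\stackrel{(b)}\ge n\big[\log(\pi e)+\psi(\bar u\nu_1\nu_2^2)-2\epsilon'\big],\label{eq:conv1}
\end{align}
where (a) follows from Lemmas~\ref{lem:cont} and~\ref{lem:pert} for a small enough $\alpha=\alpha(\epsilon,U,A)\le\epsilon'$, and (b) is \eqref{eq:epi}. Next, with $Y'=Y+\sqrt{\alpha\rho}N_1$,
\begin{align}
h(Y)\le h(Y')&\stackrel{(c)}\le h\big(Y'-\sqrt{\bar u}\,S(X'',W'')\big)+2n\alpha
\stackrel{(d)}\le h(\sqrt\rho X')+3n\epsilon'=n\big[\log(\pi e\rho\nu_1)+3\epsilon'\big].\label{eq:conv2}
\end{align}
Step (c) holds because $I(X'',W'';Y')\le I(X'',W'';X,W)\le2n\alpha$. For (d), note that
\begin{align*}
\frac{Y'-\sqrt{\bar u}\,S(X'',W'')}{\sqrt{\alpha\rho}}=\frac{X}{\sqrt\alpha}+N_1+\frac{\sqrt{\bar u}\,[S(X,W)-S(X'',W'')]+N}{\sqrt{\alpha\rho}}.
\end{align*}
The last term is independent of $N_1$. By Lemma~\ref{lem:pert}, its average moment of order $2/3$ is $O(\rho^{-1/3})$. So Lemma~\ref{lem:cont} gives (d) when $\Lambda$ is large.

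Set $p_i=P_i\nu_i/(1+\alpha)\le P_i$. Since $\psi$ is increasing, \eqref{eq:conv1} and \eqref{eq:conv2} give
\begin{align*}
R_1\le\log(p_1/N_0)-\psi(u_1)+6\epsilon'+\epsilon_n.
\end{align*}
The same argument bounds $R_2$, with the same $p_1$ and $p_2$. Hence $((R_1-\epsilon)^+,(R_2-\epsilon)^+)\in\mathcal R$.

\subsection{Achievability}
Fix $p_1,p_2$ and use i.i.d.\ Gaussian inputs with these powers. After rescaling, $X,W,N$ are standard and $Y=\sqrt\rho(\mathrm{Id}+\Theta)X+N$. Now $\rho=p_1/N_0$, and the matrix $\Theta=\Theta(W)$ is defined by $\Theta X=\sqrt{\eta_1}\,p_2S(X,W)$. We have $\eta_1p_2^2\le U/\Lambda$. By Lemma~\ref{lem:pert}, the number $\delta=\E\|\Theta\|_F^2/n$ satisfies $\delta\le\kappa U/\Lambda$ and $\rho\delta\le\kappa U$.

The singular values $\sigma_i$ of $\mathrm{Id}+\Theta$ satisfy $\sum_i(\sigma_i-1)^2\le\|\Theta\|_F^2$ by Mirsky's inequality. Treating $\sigma\ge1/2$ and $\sigma<1/2$ separately, we have
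\begin{align*}
\log(1+\rho\sigma^2)\ge\log(1+\rho)-4|\sigma-1|-4(\sigma-1)^2\log(1+\rho).
\end{align*}
Since $\log(1+\rho)\le\sqrt\rho$, it follows that
\begin{align*}
\frac1nh(Y)\ge\frac1nh(Y|W)\ge\log(\pi e(1+\rho))-4\sqrt\delta-4\delta\sqrt\rho.
\end{align*}
The last two terms are $O(\Lambda^{-1/2})$, and $\log(1+\rho+u_1)\le\log(1+\rho)+U/\Lambda$. By Theorem~\ref{thm:epi}(ii), $I(X;Y)/n$ is therefore at least the first bound in \eqref{eq:region} minus $3\epsilon'$, for large $\Lambda$ and $n$. The same holds for user $2$.

Separating blocks of $n$ symbols by $M$ zeros gives a memoryless interference channel on blocks. Single-user decoding achieves $I(X;Y)/(n+M)$ and $I(W;Z)/(n+M)$ on it~\cite[Chapter 6]{elgamal}. Letting $n\to\infty$ completes the proof of Theorem~\ref{thm:region}.

\subsection{Proof of Corollary~\ref{cor:sum}}
Each bound in \eqref{eq:region} is within $U/\Lambda$ of $\log(1+p_i/N_0)-\psi(u_i)$. Since $\Popt\ge(2U)^{-1/3}P_1$, the choice $p_1=p_2=\Popt$ gives a sum rate of $2\log\SNR_1-O(1)$. A choice with $\min_ip_i/N_0\le\SNR_1^{1/2}$ gives at most $\frac32\log\SNR_1+O(1)$. For every other choice, the sum rate is within $O(\Lambda^{-1/2})$ of
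\begin{align*}
-\frac23\log(\eta N_0^2)+\sum_{i=1}^2\Big[\frac13\log u_i-\psi(u_i)\Big].
\end{align*}
This is largest at $u_1=u_2=1/2$, that is, at $p_1=p_2=\Popt$.

\section{Proof of Theorem~\ref{thm:epi}}\label{app:epi}
From now on, $Y_k=S_k(X,W)+N_k$ with $N$ standard. For $\theta\in[1/2,1)$, let $c_\theta=\min_{u>0}[\psi(u)-\theta\log u]$. The functions $\theta\log u+c_\theta$ are the tangents of $\psi$, in the variable $\log u$, at the points $u\ge1$. The next lemma is proved in Appendix~\ref{app:block}.

\begin{lemma}\label{lem:block}
Fix $\theta\in[1/2,1)$ and $\epsilon\in(0,1)$. There is an $A_0$ such that, for every $A\ge A_0$ and all large $L$, there is a block length $b\ge L$ for which the following holds with probability at least $1-\epsilon$. All independent $X=(X_{1-M},\dots,X_b)$ and $W=(W_1,\dots,W_b)$, with finite entropies and finite average powers per symbol $P_X,P_W$, satisfy
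\begin{align}
\frac1bI(W;Y_L,\dots,Y_b|X)\ge\theta\log\big(\cN(X)\cN(W)^2\big)+c_\theta-\epsilon(1+P_X+P_W).\label{eq:block}
\end{align}
\end{lemma}

\subsection{Part (i)}
Let $t=\cN(X)\cN(W)^2$. If $t<\epsilon$ there is nothing to prove, since $\psi(t)\le t$.

Suppose that $t\ge1$, so that $t\in[1,U^3]$. Apply Lemma~\ref{lem:block} with a small $\epsilon'$ in place of $\epsilon$. Cut $W$ into consecutive blocks $\mathcal B$ of length $b$, starting after position $M+o$, where $o\in[0:b-1]$ is an offset. By the chain rule,
\begin{align*}
I(W;Y|X)\ge\sum_{\mathcal B}I(W_{\mathcal B};Y_{\mathcal B}|X,W_{<\mathcal B}).
\end{align*}
Apply \eqref{eq:block} to each term, using the conditional law of $W_{\mathcal B}$ given $W_{<\mathcal B}$ and the marginal law of the relevant $M+b$ symbols of $X$. Then average over $o$.

Every symbol has entropy at most $\log(\pi enU)$. Hence the entropies $h(W_{\mathcal B}|W_{<\mathcal B})$ sum to at least $h(W)-O(\log n)$. As $o$ varies, the blocks of $X$ run through all intervals of length $M+b$ in $[1:n]$. The entropy of an interval is at least the sum of $h(X_k|X_1,\dots,X_{k-1})$ over it, so these entropies sum to at least $(M+b)h(X)-O(\log n)$. We obtain
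\begin{align*}
\frac1nI(W;Y|X)\ge\theta\log t+c_\theta-\epsilon'(1+2U)-O\Big(\frac{\log n}n\Big),
\end{align*}
uniformly over the input laws. Finitely many tangents approximate $\psi$ on $[1,U^3]$. This proves \eqref{eq:epi} when $t\ge1$, for every power bound $U$.

Now let $\epsilon\le t<1$. Apply the case just proved, with power bound $U/\epsilon$, to $X/\sqrt t$ and $W$. Since $\psi(1)=\log2$, it gives $\exp(h(S+\sqrt tN|X)/n)\ge2\pi e\,te^{-\epsilon}$. Add independent Gaussian noise of variance $1-t$. The conditional entropy power inequality~\cite[Chapter 2]{elgamal} yields
\begin{align*}
\exp\big(h(Y|X)/n\big)\ge\pi e(2te^{-\epsilon}+1-t)\ge\pi e(1+t)e^{-\epsilon},
\end{align*}
which is \eqref{eq:epi}.

\subsection{Part (ii)}
Let $u>0$ and $b=JL$, with $J$ a large integer and $A\ge J$. Let $\mathcal I(g,u)=I(W;Y_1,\dots,Y_b|X)/b$ for two-sided i.i.d.\ Gaussian inputs. The outputs are independent given the inputs, so the upper limit in (ii) is at most $\mathcal I(g,u)$. We first bound the mean of $\mathcal I(g,u)$ over $g$.

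The Gram matrix of the vectors $X_{[k]}/\sqrt{uM}$, $k\in[1:b]$, differs from the identity by $b^2/M$ in mean squared Frobenius norm. The polar decomposition therefore gives orthonormal $e_1,\dots,e_b$ with $\sum_k\E\|X_{[k]}/\sqrt{uM}-e_k\|^2\le b^2/M$. The matrices $G_k=g(e_k)$ are independent, standard and independent of $(X,W)$. By Lemma~\ref{lem:cont}, at a cost of $\varpi((2UJ/A)^{1/3})$ per symbol, we may replace the outputs by
\begin{align*}
Y_k=\sqrt u\,W_{[k]}^\dagger G_kW_{[k]}/L+N_k.
\end{align*}
Here $W$ has $b+L-1$ relevant entries.

Let $r=(\sqrt u-1)^+$. Let $V_0$ and $V_k$, $k\in[1:b]$, be observations of $\sqrt s\,W$ and $\sqrt{r/L}\,W_{[k]}$ in independent standard noise. We replace the $V_k$ by the $Y_k$ one at a time. Put
\begin{align*}
\Phi_k=I(W;V_0,Y_{\le k},V_{>k}|G_1,\dots,G_b),\qquad\cF_k=(V_0,G_{<k},Y_{<k},V_{>k}),
\end{align*}
and let $Lv_k(s)$ be the minimum mean square error (MMSE) of $W_{[k]}$ given $\cF_k$. Then
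\begin{align*}
\Phi_k-\Phi_{k-1}&=I(W;Y_k|\cF_k,G_k)-I(W;V_k|\cF_k)\\
&\stackrel{(a)}\le\log\big(1+uv_k(s)(2-v_k(s))\big)+u/L-rv_k(s+r/L)\\
&\stackrel{(b)}\le\psi(u)-\log(1+r)+u/L+r\,[v_k(s)-v_k(s+r/L)].
\end{align*}
In (a), the first term is bounded by the Gaussian maximum entropy bound, using $\E\|W_{[k]}\|^4=L^2+L$ and $\|\E[W_{[k]}W_{[k]}^\dagger|\cF_k]\|_F\ge\|\E[W_{[k]}|\cF_k]\|^2$. The second is bounded by the I-MMSE relation~\cite{guo}, since $V_0$ at level $s+r/L$ is at least as informative as $(V_0,V_k)$ at level $s$. Step (b) holds because $\log(1+uv(2-v))-rv$ is concave on $[0,1]$, with its maximum at $v=\min(1,u^{-1/2})$.

As $v_k$ is nonincreasing with values in $[0,1]$, the last bracket has average at most $r/(L\delta)$ over $s\in[0,\delta]$. Also $\Phi_0\le(b+L)\log(1+r+s)$. Given $\epsilon'>0$, choose $\delta$ small and then $J$, $A$ and $L$ large. This gives $\E\,\mathcal I(g,u)\le\psi(u)+\epsilon'$ for all $u\le U$.

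On the other hand $\mathcal I\ge0$, and by part (i) we have $\mathcal I(g,u)\ge\psi(u)-\epsilon'$ with probability at least $1-\epsilon'$. Hence $\E(\mathcal I(g,u)-\psi(u))^+\le(2+U)\epsilon'$. Apply Markov's inequality on a finite grid of values of $u$. Since $\mathcal I(g,u)$ is nondecreasing in $u$ and $\psi$ is continuous, (ii) follows for small $\epsilon'$.

\section{Proof of Lemma~\ref{lem:block}}\label{app:block}
The difficulty is that every output uses the same array, and the input laws may depend on it. We show that each output nevertheless contains a quadratic form that is close to a new Gaussian one. We then apply the following estimate.

\subsection{An equivocation bound}
Fix an integer $J\ge4$ and a number $B\ge1$, and let $\ell=q^2$ for an integer $q$. Let $W$ have finite entropy and consist of $J^2$ \emph{segments} $W^{(i)}\in\C^\ell$. Assume that $\ell Q_i-1<\|W^{(i)}\|^2\le\ell Q_i$ for constants $Q_i\in(0,B]$.

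There are $K$ observations, arranged in groups of $\ell$ consecutive ones. Each group has a \emph{window} of $J$ consecutive segments, and different groups have different windows. For observation $k$, let $\omega_k$ be the restriction of $W$ to its window, divided by $\sqrt{J\ell}$. Let $\bar Q_k$ and $\tilde Q_k$ be the arithmetic and geometric means of the $Q_i$ over the window. The observations are
\begin{align}
Y_k=a_k(W,\cH_k)+d_k\,\omega_k^\dagger G_k\omega_k+N_k,\qquad k\in[1:K].\label{eq:abstract}
\end{align}
Here the $a_k$ are arbitrary measurable functions, the $d_k$ are constants with $0<d_k^2\le B$, and the $G_k$ are random matrices. The side information $\cH_{k+1}$ includes $(\cH_k,G_k)$. The noise is standard and independent of $(W,\cH_{K+1})$. We write $\gamma$ for the law of a standard matrix or array.

\begin{lemma}\label{lem:core}
For all $J$, $B$ and $\epsilon>0$ there is a $\beta>0$ with the following property. For every $D<\infty$ and all $q\ge q_0(J,B,\epsilon,D)$, the conditions
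\begin{align}
I(W;\cH_{K+1})\le\beta\ell,\qquad\sum_k\E\,\KL(P_{G_k|\cH_k}\|\gamma)\le D\ell\label{eq:hyp}
\end{align}
imply
\begin{align}
h(W|Y,\cH_{K+1})\le\ell\sum_i\log(\pi eQ_i)-\sum_k\psi(d_k^2\tilde Q_k^2)+\epsilon\ell.\label{eq:core}
\end{align}
\end{lemma}
\begin{proof}
See Appendix~\ref{app:core}.
\end{proof}
It is essential below that $\beta$ does not depend on $D$.

\subsection{Reduction to Lemma~\ref{lem:core}}
If a pair of laws violates \eqref{eq:block}, the right side is positive. Entropy power is at most power, so there is a $U_0=U_0(\theta,\epsilon)\ge1$ such that every violating pair satisfies
\begin{align}
P_X,P_W\le U_0,\qquad\cN(X),\cN(W)\ge1/U_0.\label{eq:apriori}
\end{align}
Let $\delta>0$ be small. In terms $O(\delta)$, the constant depends only on $\theta$ and $\epsilon$. We will choose $J$, $\lambda$, $B$, $\beta$, $T$ and $A_0$ in this order. For each $A\ge A_0$ we then choose $D$ and let $L\to\infty$.

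Choose $J\ge4$ with $(\log J)/J\le\delta$. Put $q=\lfloor\sqrt{L/(J+1)}\rfloor$, $\ell=q^2$ and $b=J^2\ell$. For large $L$ we have $(J+1)\ell\le L\le(J+2)\ell$. We keep only the outputs at times $k$ in segments $J+3,\dots,J^2$. Their number $K$ satisfies $K\ge b/2$ and $K/b=1-O(\delta)$. The window of such a time consists of the $J$ segments preceding its own, and is contained in $W_{[k]}$.

Suppose that the set of arrays admitting a violating pair has probability greater than $\epsilon$. For fixed laws, the left side of \eqref{eq:block} is continuous in $g$ by Lemma~\ref{lem:cont}. This set is thus a union of open sets, one for each pair. Countably many of them cover it, so a violating pair can be selected measurably.

Draw $g$ conditioned on this set. Given $g$, draw $W$ and $T$ copies $X^1,\dots,X^T$ of $X$ independently from the selected laws, and write $\mathbf X=(X^1,\dots,X^T)$. Put
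\begin{align*}
\chi_X=\frac{h(X|g)}{M+b}-\log(\pi e),\qquad\chi_W=\frac{h(W|g)}b-\log(\pi e).
\end{align*}
By \eqref{eq:apriori}, $|\chi_X|,|\chi_W|\le\log U_0$, and
\begin{align}
I(X;g)\le2(M+b)\log U_0,\qquad I(W;g)\le2b\log U_0.\label{eq:info}
\end{align}
The violation of \eqref{eq:block} gives
\begin{align}
I(W;Y|X,g)/b\le\theta(\chi_X+2\chi_W)+c_\theta-\epsilon.\label{eq:violate}
\end{align}

\emph{Step 1: Extracting new matrices.} Append independent standard $L\times L$ matrices to $g$, one for each pair $(\tau,k)$ of a copy and a retained time. Call the result $\tilde g$. It acts linearly on $\C^M\oplus\C^{TK}$. With $\mathbf e_{\tau,k}$ the unit vectors of the second summand, define
\begin{align*}
z_{\tau,k}=\big(X^\tau_{[k]}/\sqrt M,\ \sqrt\lambda\,\mathbf e_{\tau,k}\big),\qquad Y^\tau_k=W_{[k]}^\dagger\,\tilde g(z_{\tau,k})\,W_{[k]}/L+N_k.
\end{align*}
The term added to the outputs has average first moment at most $2U_0\sqrt\lambda$. By Lemma~\ref{lem:cont}, we can fix $\lambda\in(0,1]$ so that
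\begin{align}
I(W;Y|X,g)\ge I(W;Y^\tau|\mathbf X,\tilde g)-\delta b\qquad\text{for every }\tau.\label{eq:ridge}
\end{align}
Apply Gram--Schmidt to the $z_{\tau,k}$ in lexicographic order. Let $d_{\tau,k}$ be the distance of $z_{\tau,k}$ from the span of its predecessors, and let $\Gamma_{\tau,k}$ be the image under $\tilde g$ of the corresponding orthonormal vector. Then $\lambda\le d_{\tau,k}^2\le1+\|X^\tau\|^2/M$. Moreover, $\tilde g(z_{\tau,k})$ equals $d_{\tau,k}\Gamma_{\tau,k}$ plus a combination of earlier $\Gamma$'s whose coefficients depend only on $\mathbf X$.

For fixed $\mathbf X$, a standard array would give independent standard $\Gamma$'s. Data processing and \eqref{eq:info} thus give
\begin{align}
\E\,\KL(P_{\Gamma|\mathbf X}\|\gamma)\le I(g;\mathbf X)+\KL(P_g\|\gamma)\le2T(M+b)\log U_0+\log(1/\epsilon).\label{eq:kl}
\end{align}
Write $\Gamma_\tau=(\Gamma_{\tau,k})_k$. The chain rule gives $\sum_\tau I(W;\Gamma_\tau|\mathbf X,\Gamma_{<\tau})\le I(W;\mathbf X,\tilde g)=I(W;g)$. We can therefore fix a copy $\tau$ with
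\begin{align}
I(W;\Gamma_\tau|\mathbf X,\Gamma_{<\tau})\le(2b/T)\log U_0.\label{eq:pin}
\end{align}
This use of the chain rule is in the spirit of the pinning lemma~\cite{montanari}.

\emph{Step 2: Applying Lemma~\ref{lem:core}.} Let $Q_i=\lceil\|W^{(i)}\|^2\rceil/\ell$ and $Q=(Q_i)_i$, so that $H(Q)=O(\log L)$. Condition on $\mathcal E=(\mathbf X,\Gamma_{<\tau},Q)$. Let $G_k$ be the principal submatrix of $\Gamma_{\tau,k}$ that acts on the window of $k$. Let $\cH_k$ consist of the other entries of $\Gamma_{\tau,k}$ and all $\Gamma_{\tau,k'}$ with $k'<k$, and let the final side information be $\Gamma_\tau$. Then $Y^\tau$ has the form \eqref{eq:abstract}, with $d_k=(J\ell/L)d_{\tau,k}$.

Since $Q$ is a function of $W$, conditioning on it does not increase the left side of \eqref{eq:pin}. It adds at most $H(Q)$ to the left side of \eqref{eq:kl}. We may assume $M\ge b$, so that $\E\|X^\tau\|^2/M\le2U_0$. Choose $B$ large, take $\beta$ from Lemma~\ref{lem:core} with accuracy $\delta$, and choose $T$ large. Given $A$, choose $D$ large. By Markov's inequality and the chain rule for divergence, all hypotheses of Lemma~\ref{lem:core} then hold, except for values of $\mathcal E$ of total probability at most $\delta^2$.

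For the exceptional values, the equivocation is still at most $\ell\sum_i\log(\pi eQ_i)$. Since $\psi(d_k^2\tilde Q_k^2)\le d_k+2\bar Q_k^{1/2}$, the Cauchy--Schwarz inequality shows that the omitted $\psi$ terms have total mean $O(\delta)b$. Put $\chi_Q=J^{-2}\sum_i\E\log Q_i$. Using $h(W|Y^\tau,\mathbf X,\tilde g)\le h(W|Y^\tau,\Gamma_\tau,\mathcal E)+H(Q)$ and \eqref{eq:ridge}, we get
\begin{align}
\frac1bI(W;Y|X,g)&\ge\chi_W-\chi_Q+\frac1b\sum_k\E\,\psi(d_k^2\tilde Q_k^2)-O(\delta)\notag\\
&\stackrel{(a)}\ge\chi_W+(2\theta-1)\chi_Q+c_\theta+\frac\theta b\sum_k\E\log d_{\tau,k}^2-O(\delta)\notag\\
&\stackrel{(b)}\ge2\theta\chi_W+c_\theta+\frac\theta b\sum_k\E\log d_{\tau,k}^2-O(\delta).\label{eq:almost}
\end{align}
Step (a) uses $\psi(u)\ge\theta\log u+c_\theta$ and $b^{-1}\sum_k\E\log\tilde Q_k\ge\chi_Q-O(\delta)$. The latter holds because all but $2J+1$ of the $J^2$ segments lie in exactly $J$ windows, the others lie in fewer, and $\E\log Q_i\le\log(J^2U_0+1)$. Step (b) uses $2\theta\ge1$ and the maximum entropy bound $\chi_W\le\chi_Q+H(Q)/b$.

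\emph{Step 3: Bounding the distances.} Fix $k$, and write $x=X^\tau_{[k]}$ and $d=d_{\tau,k}$. Let $\Psi$ be the matrix whose columns are the vectors $X^{\tau'}_{[k']}$ belonging to the predecessors of $z_{\tau,k}$. It has at most $Tb$ columns, and
\begin{align*}
d^2=\lambda+\min_a\big\{\|x-\Psi a\|^2/M+\lambda\|a\|^2\big\}.
\end{align*}
Let $\mathcal P$ denote the other copies together with the symbols of $X^\tau$ that precede $x$. Each row of $\Psi$ involves only other copies and symbols of $X^\tau$ earlier than the corresponding entry of $x$. So for fixed $\mathcal P$ and $a$, the map $x\mapsto x-\Psi a$ is affine and triangular, with determinant one. It follows that $(\pi\sigma)^{-M}\exp(-\|x-\Psi a\|^2/\sigma)$ is a probability density in $x$, for every $\sigma>0$. Averaging over $a$ with i.i.d.\ $\mathcal{CN}(0,\sigma/(\lambda M))$ entries gives the density
\begin{align*}
(\pi\sigma)^{-M}\exp\big(-M(d^2-\lambda)/\sigma\big)\big/\det\big(\mathrm{Id}+\Psi^\dagger\Psi/(\lambda M)\big).
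\end{align*}
Mix these densities over $\sigma=i/M$, $i\ge1$, with weights $1/(i(i+1))$, and keep the term $i=\lceil Md^2\rceil$. Entropy is at most cross entropy, so Jensen's inequality gives
\begin{align*}
h(x|\mathcal P)\le M\,\E\log(\pi ed^2)+Tb\log(1+2U_0/\lambda)+1/\lambda+O(\log M).
\end{align*}
On the other hand, $X^\tau$ has only $b$ symbols outside $x$. By the chain rule and the maximum entropy bound,
\begin{align*}
h(x|\mathcal P)\ge h(x|\mathcal P,g)\ge h(X|g)-b\log\big(\pi eU_0(M+b)/b\big).
\end{align*}
We have $b/M\le J/A$, while $J$, $\lambda$ and $T$ do not depend on $A$. Hence, for $A_0$ and $L$ large, $\E\log d_{\tau,k}^2\ge\chi_X-\delta$ for every $k$.

The right side of \eqref{eq:almost} is now at least $\theta(\chi_X+2\chi_W)+c_\theta-O(\delta)$. For small $\delta$ this contradicts \eqref{eq:violate}, which proves Lemma~\ref{lem:block}.

\section{Proof of Lemma~\ref{lem:core}}\label{app:core}
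We trade the quadratic observations for linear ones along an adaptive path, as in~\cite{barbier,mourrat}. For an arbitrary law of $W$, the estimation error need not concentrate. We therefore choose the path separately for each realization.

Fix $\delta\in(0,1)$. Constants $C$ and $O(\cdot)$ depend only on $J$, $B$ and $\delta$. For $s\in\mathcal S=[\delta,2\delta+2B^2]^{J^2}$, let $V^{(i)}=\sqrt{s_i}\,W^{(i)}+\Xi^{(i)}$, with $\Xi$ standard and independent of everything else. For $k\in[1:K+1]$, put
\begin{align*}
\cF_k=(V,\cH_k,Y_1,\dots,Y_{k-1}),\qquad F_k(s)=\frac1\ell\log p(W|\cF_k).
\end{align*}
A hat denotes conditional expectation given $\cF_k$. A random quantity is $o(1)$ if its mean absolute value, with $s$ uniform on $\mathcal S$, tends to zero as $q\to\infty$, uniformly in $k$. It is \emph{negligible} if this mean, averaged also over $k$, has an upper limit at most $c(\beta)$. Here $c(\beta)\to0$ as $\beta\to0$, and $c$ does not depend on $D$. All estimates are uniform over the models that satisfy the hypotheses.

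\emph{Step 1: The linear observations.} Let $\mu_k^0$ be the law of $W$ given $(\cH_k,Y_{<k})$. By Bayes' rule,
\begin{align}
F_k(s)=F_k(0)-\frac1\ell\log\int\exp\Big(-\sum_i\big[s_i\|W^{(i)}-w^{(i)}\|^2+2\sqrt{s_i}\re\langle\Xi^{(i)},W^{(i)}-w^{(i)}\rangle\big]\Big)\mu_k^0(dw).\label{eq:bayes}
\end{align}
The Hessian of $\ell F_k$ is the posterior mean of the Hessian of the sum over $i$, minus a covariance matrix. Let $\Omega$ be the event that $\|\Xi^{(i)}\|^2\le4\ell$ for all $i$. Its probability tends to one, and on $\Omega$,
\begin{align}
\nabla^2F_k(s)\preceq2\delta^{-3/2}\sqrt B\;\mathrm{Id}\qquad\text{whenever }\min_is_i\ge\delta.\label{eq:semi}
\end{align}

Let $\Sigma_i$ be the covariance matrix of $W^{(i)}$, viewed as a real vector, given $\cF_k$. The formula for the derivative of the MMSE~\cite{payaro} reads $\partial_{s_i}\E\tr\Sigma_i=-2\,\E\|\Sigma_i\|_F^2$. As $\tr\Sigma_i\le B\ell$, the average of $\E\|\Sigma_i\|_{\rm op}^2$ over $s$ is $O(\ell)$. Consequently,
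\begin{align}
\langle z,W^{(i)}-\hat W^{(i)}\rangle/\ell=o(1)\label{eq:orth}
\end{align}
whenever $\E\|z\|^2=O(\ell)$ and $z$ is conditionally independent of $W$ given $\cF_k$.

Differentiate \eqref{eq:bayes} and substitute $\Xi^{(i)}=\hat\Xi^{(i)}-\sqrt{s_i}(W^{(i)}-\hat W^{(i)})$. This gives
\begin{align*}
\ell\,\partial_{s_i}F_k=\tr\Sigma_i+s_i^{-1/2}\re\langle\hat\Xi^{(i)},W^{(i)}-\hat W^{(i)}\rangle.
\end{align*}
Let $\bar\partial_k$ be the average of $\partial_{s_i}$ over the window of $k$, and let $v_k=\bar Q_k-\|\hat\omega_k\|^2\in[0,\bar Q_k]$. By \eqref{eq:orth},
\begin{align}
\bar\partial_kF_k=v_k+o(1).\label{eq:deriv}
\end{align}

Let $p_0(w|V)$ be the posterior density that results from independent $\mathcal{CN}(0,Q_i)$ entries in segment $i$. The ratio $p_0(W|V)/p(W|\cF_k)$ has mean at most one, so the positive part of its logarithm has mean at most one. The exponent of $p_0(W|V)$ for segment $i$ is $-\|W^{(i)}-\sqrt{s_i}Q_i\Xi^{(i)}\|^2/(Q_i(1+s_iQ_i))$, which is at least $-\ell(1+o(1))$. Hence, for every $k$,
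\begin{align}
F_k(s)\ge\sum_i\big[\log(1+s_iQ_i)-\log(\pi eQ_i)\big]-o(1).\label{eq:init}
\end{align}

\emph{Step 2: One quadratic observation.} Let $\phi_\sigma$ be the $\mathcal{CN}(0,\sigma)$ density, and let $p_k$ be the density of $Y_k$ given $(\cF_k,G_k)$. Define
\begin{align*}
f_k(v)=\log\big(1+d_k^2v(2\bar Q_k-v)\big),\qquad\mathsf h_k=-\frac1\delta\log\int p_k^{1+\delta}.
\end{align*}
We claim that this R\'enyi entropy satisfies
\begin{align}
\mathsf h_k\ge\log(\pi e)+f_k(v_k)-\delta-\text{negligible}.\label{eq:renyi}
\end{align}
The pair $(V,Y_{<k})$ is a function of $(W,\cH_k)$ and independent noise. So $I(W;G_k|\cF_k)$ and $I(V,Y_{<k};G_k|\cH_k)$ are both at most $I(W;G_k|\cH_k)$. By \eqref{eq:hyp},
\begin{align}
\sum_kI(W;G_k|\cF_k)\le\beta\ell,\qquad\sum_k\E\,\KL(P_{G_k|\cF_k}\|\gamma)\le(D+\beta)\ell.\label{eq:hyp2}
\end{align}
Let $\mu_k$ be the law of $W$ given $\cF_k$. Put $\Delta(w)=\omega_k(w)\omega_k(w)^\dagger-\hat\omega_k\hat\omega_k^\dagger$, abbreviate $a(w)=a_k(w,\cH_k)$, and define
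\begin{align*}
\tilde p(y)=\int\phi_1\big(y-a(w)-d_k\tr(G_k\Delta(w))\big)\mu_k(dw),\qquad
\bar p(y)=\int\phi_{1+d_k^2\|\Delta(w)\|_F^2}\big(y-a(w)\big)\mu_k(dw).
\end{align*}
If $\mu_k$ is replaced by the law of $W$ given $(\cF_k,G_k)$, then $\tilde p$ becomes a translate of $p_k$. By Pinsker's inequality and \eqref{eq:hyp2}, the $L^1$ distance between $\tilde p$ and this translate is negligible. So is their $L^{1+\delta}$ distance, since both are bounded by $1/\pi$.

Let $w,w'$ be independent draws from $\mu_k$, and use primes for functions of $w'$. By \eqref{eq:orth}, the inner products $\langle\omega_k,\omega_k'\rangle$ and $\langle\omega_k,\hat\omega_k\rangle$ both equal $\|\hat\omega_k\|^2+o(1)$. Also $\|\omega_k\|^2=\bar Q_k+o(1)$, and all these quantities are bounded by $B$. Expanding, we find
\begin{align}
\tr(\Delta\Delta')=o(1),\qquad\|\Delta\|_F^2=v_k(2\bar Q_k-v_k)+o(1).\label{eq:lift}
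\end{align}
If $G_k$ were standard and independent of $\cF_k$, then $\bar p$ would be the mean of $\tilde p$ over $G_k$, and
\begin{align*}
\E_{G_k}\|\tilde p-\bar p\|_2^2
&=\iint\Big[\phi_{2+d_k^2\|\Delta-\Delta'\|_F^2}(a-a')-\phi_{2+d_k^2(\|\Delta\|_F^2+\|\Delta'\|_F^2)}(a-a')\Big]d\mu_k\,d\mu_k\\
&\le2B\iint|\tr(\Delta\Delta')|\,d\mu_k\,d\mu_k=o(1).
\end{align*}
Here we used $|\partial_\sigma\phi_\sigma|\le1$ for $\sigma\ge1$.

Take $k$ and $s$ uniform. By \eqref{eq:hyp2}, the true law of $(k,s,\cF_k,G_k)$ has divergence at most $D+\beta$ from the law with such an independent $G_k$. An event of probability $\zeta$ under the latter law thus has true probability at most $(D+\beta+\log2)/\log(1/\zeta)$. Since $\|\tilde p-\bar p\|_2$ is bounded, it is $o(1)$ under the true law too. Interpolating with $\|\tilde p-\bar p\|_1\le2$ gives $\|\tilde p-\bar p\|_{1+\delta}=o(1)$.

Finally, Minkowski's inequality and \eqref{eq:lift} give $\|\bar p\|_{1+\delta}\le\|\phi_\sigma\|_{1+\delta}+o(1)$, where $\sigma=e^{f_k(v_k)}\in[1,1+B^3]$. This step removes the arbitrary shift $a$. The R\'enyi entropy of $\phi_\sigma$ is $\log(\pi\sigma)+\delta^{-1}\log(1+\delta)\ge\log(\pi e\sigma)-\delta$, and \eqref{eq:renyi} follows.

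\emph{Step 3: A run of observations.} Divide each group into $q$ \emph{runs} of $q$ consecutive observations. There are between $q$ and $J^2q$ runs in all. For the run starting at $k$, Bayes' rule gives
\begin{align}
\ell\,(F_{k+q}-F_k)=\sum_{t=k}^{k+q-1}\big[\iota_t+\iota_t'+\log\phi_1(N_t)-\log p_t(Y_t)\big].\label{eq:increment}
\end{align}
Here $\iota_t$ and $\iota'_t$ are the information densities whose means are $I(W;G_t|\cF_t)$ and $I(W;\cH_{t+1}|\cF_t,G_t,Y_t)$. We bound the terms in turn.

As in \eqref{eq:hyp2}, these means sum over all $t$ to at most $\beta\ell$. The negative part of an information density has mean at most the corresponding total variation distance. By Pinsker's inequality, the negative parts of $\iota_t$ and $\iota_t'$ are negligible.

The average of $\log\phi_1(N_t)$ over the run is $-\log(\pi e)+o(1)$. The product of $p_t(Y_t)^\delta e^{\delta\mathsf h_t}$ over the run has mean one, because each factor has conditional mean one. So the average of $-\log p_t(Y_t)$ is at least the average of $\mathsf h_t$ minus $o(1)$.

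The estimate $\hat W$ is a martingale in $k$, with squared norm at most $J^2B\ell$. Its mean squared increments over the runs sum to at most this value. Hence the mean of $|v_t-v_k|$, averaged over the runs and over $t$ in each run, is $O(q^{-1/2})$.

Let $\bar f$ be the average of the $f_t$ over the run. Extend it from $[0,\bar Q_k]$ to $\mathbb R$ by its tangents at the endpoints. Then $\bar f$ is concave, and $\bar f'$ is $C$-Lipschitz with values in $[0,2B^2]$. Combining \eqref{eq:deriv}, \eqref{eq:renyi} and \eqref{eq:increment}, we obtain
\begin{align}
F_{k+q}(s)-F_k(s)\ge\frac1q\big[\bar f(\bar\partial_kF_k(s))-\delta-\mathrm{err}_k(s)\big],\label{eq:run}
\end{align}
where $\mathrm{err}_k\ge0$ is negligible on average over the runs.

\emph{Step 4: The path.} Work on the event $\Omega$. Draw $s^{\rm start}$ uniformly from $[\delta,2\delta]^{J^2}$, independently of everything else, and process the runs from last to first. At the run starting at $k$, with current point $s$, set
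\begin{align*}
r=\bar f'\big(\bar\partial_kF_k(s)\big),\qquad s'=s+\frac r{qJ}\mathbf 1_k,
\end{align*}
where $\mathbf 1_k$ is the indicator vector of the window. Each segment lies in the windows of at most $qJ$ runs, so the path stays in $\mathcal S$. By \eqref{eq:semi}, $F_k(s')\le F_k(s)+(r/q)\bar\partial_kF_k(s)+O(q^{-2})$. Let $\bar f^*(r)=\max_v[\bar f(v)-rv]$. The maximum is attained at $v=\bar\partial_kF_k(s)$, so \eqref{eq:run} gives
\begin{align}
F_{k+q}(s)\ge F_k(s')+\frac1q\big[\bar f^*(r)-\delta-\mathrm{err}_k(s)\big]-O(q^{-2}).\label{eq:step}
\end{align}

We must check that the path does not favor points where the errors are large. The update maps each line parallel to $\mathbf 1_k$ into itself. Along such a line, $\bar\partial_kF_k$ increases at rate at most $C$, by \eqref{eq:semi}. As $\bar f'$ is nonincreasing and Lipschitz, $r$ decreases at rate at most $C$. The update thus multiplies distances on the line by at least $1-C/q$, and increases the maximum of a probability density by a factor of at most $(1-C/q)^{-1}$. There are at most $J^2q$ runs. So, given all randomness other than $s^{\rm start}$, every point of the path has a density bounded by a constant. The errors in \eqref{eq:step} and \eqref{eq:init} therefore remain negligible along the path.

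\emph{Step 5: Conclusion.} Let $s^{\rm end}$ be the final point. In the sums over runs below, $r$, $\bar f$ and $\tilde Q$ belong to the run in question. We have
\begin{align}
\sum_i\log(1+s^{\rm end}_iQ_i)+\frac1q\sum_{\rm runs}\bar f^*(r)
&\stackrel{(a)}\ge\frac1q\sum_{\rm runs}\Big[\frac1J\sum_{i\in\text{window}}\log(1+rQ_i)+\bar f^*(r)\Big]\notag\\
&\stackrel{(b)}\ge\frac1q\sum_{\rm runs}\big[\log(1+r\tilde Q)+\bar f^*(r)\big]
\stackrel{(c)}\ge\frac1\ell\sum_{k=1}^K\psi(d_k^2\tilde Q_k^2).\label{eq:final}
\end{align}
Step (a) is the concavity of the logarithm, since $s_i^{\rm end}$ has received at most $qJ$ increments $r/(qJ)$. Step (b) is the convexity of $x\mapsto\log(1+re^x)$. For (c), put $m=r\tilde Q/(1+r\tilde Q)$ and take $v=\tilde Q(1-m)$ in the definition of $\bar f^*$. Then $rv=m$, $\log(1+r\tilde Q)=-\log(1-m)$ and $v(2\bar Q-v)\ge\tilde Q^2(1-m^2)$, so \eqref{eq:var} applies.

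On $\Omega$, sum \eqref{eq:step} over the runs, bound $F_1(s^{\rm end})$ by \eqref{eq:init}, and use \eqref{eq:final}. Off $\Omega$, use \eqref{eq:init} for $F_{K+1}$ and the fact that the right side of \eqref{eq:final} is bounded. For large $q$ this gives
\begin{align*}
\E F_{K+1}(s^{\rm start})\ge-\sum_i\log(\pi eQ_i)+\frac1\ell\sum_k\psi(d_k^2\tilde Q_k^2)-2J^2\delta-Cc(\beta).
\end{align*}
For each $s\in[\delta,2\delta]^{J^2}$, we also have
\begin{align*}
h(W|Y,\cH_{K+1})=-\ell\,\E F_{K+1}(s)+I(W;V|Y,\cH_{K+1})\le-\ell\,\E F_{K+1}(s)+2\delta BJ^2\ell.
\end{align*}
Choosing first $\delta$ and then $\beta$ small proves \eqref{eq:core}.

\end{document}
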